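# Explicit Saddle-Point Multipliers for Nonconvex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the generalized saddle-point theorem of Li, Li, You and Chen for nonconvex vector optimization. As in the original proof, the cones are nonnegative orthants, the norms are $l_1$ norms, and the reference point of the Lagrangian is the objective value at the given feasible point. The multipliers are written in terms of the distances from the coordinate vectors to the closed cone generated by the extended image, and are verified by summing one inequality over the coordinates. This proof uses no separation theorem, cone dilation or compactness. It also shows that, in the same setting, the weaker image regularity condition already yields a saddle-point. A separate argument covers general ordering cones with base norms.

**Key words:** *Benson proper efficiency, image regularity condition, generalized saddle-point, augmented dual cone.*

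**Mathematics Subject Classification:** *90C26, 90C29*

## 1 Introduction

Proper efficiency discards efficient solutions with unbounded trade-offs. It was defined in these terms by Geoffrion [7] and extended to general cones by Benson [1]. Without convexity, linear scalarization can miss properly efficient solutions. Gasimov [6] and Kasimbeyli [11, 12] recovered them by adding a multiple of the norm to a linear functional.

Image space analysis [8] treats objectives and constraints together, and expresses optimality as the disjointness of two sets. Within this framework, Li, Li, You and Chen [13] attached a Lagrangian with norm terms to a cone-constrained vector problem. Their main result [13, Theorem 4.6] gives a saddle-point of this Lagrangian for orthants with $l_1$ norms, without any convexity. Its proof rests on two external results. The first [11, Theorem 5.2] enlarges the orthant to a convex cone that still avoids the closed cone generated by the extended image. The second [12] fits a sublevel cone of a scalarizing function inside an $\epsilon$-conic neighborhood of the orthant.

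We know of no other published proof of that theorem, but the underlying cone separation has been developed further. The results of [3, 5, 9] rest on linear separation of convex sets built from the norm-bases of the cones. In [4], a finite covering argument produces max-type separating functions. The closest elementary argument is due to Peng, Kasimbeyli, Flores-Bazán and Yao [15, Proposition 2.7]. Working on scalar problems, they separate one ray from a closed cone by maximizing a linear function over a compact subset of the Euclidean sphere.

The aim of this paper is to prove [13, Theorem 4.6] without such tools. First, we recall how image regularity is related to proper efficiency and to saddle-points. Then, in Theorem 4.4, we give a formula for the multipliers and verify it directly. The hypothesis is used only to see that finitely many points lie outside a closed set. Consequently, for orthants with $l_1$ norms, image regularity at a feasible point $\bar x$ is necessary and sufficient for a saddle-point. Finally, we extend this equivalence to closed convex pointed cones with nonempty interior, equipped with base norms.

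All our existence results take the reference point of the Lagrangian to be $p=f(\bar x)$. The statement of [13, Theorem 4.6] leaves $p$ unspecified, but its proof uses this choice. Example 4.1 shows that the statement is false for arbitrary $p$.

Section 2 fixes the notation. Section 3 describes proper efficiency in the image space. Section 4 contains the saddle-point theorems and the examples.

## 2 Preliminaries

Let $C\subset Y=\mathbb R^\ell$ and $D\subset Z=\mathbb R^m$ be closed convex pointed cones with nonempty interior. The norms of $Y$ and $Z$ are $\|\cdot\|_Y$ and $\|\cdot\|_Z$. We write $\operatorname{cone}M=\{tz:t\ge0,\ z\in M\}$.

The coordinate vectors are denoted by $e_i$, and $\mathbf 1=(1,\dots,1)$. A vector $z$ has the decomposition $z=z^+-z^-$, where $z_i^\pm=\max\{\pm z_i,0\}$, and
$$\|z\|_1-\langle\mathbf 1,z\rangle=2\|z^-\|_1. \tag{2.1}$$
The $l_1$ distance from $z$ to $M$ is $\operatorname{dist}(z,M)$.

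Let $C^*$ be the dual cone of $C$, and let $C^\sharp$ be the set of functionals that are positive on $C\setminus\{0\}$. The augmented dual cones [6, 11] are
$$C^{a*}=\{(\mu,\alpha)\in C^*\times\mathbb R_+:\langle\mu,u\rangle-\alpha\|u\|_Y\ge0,\ \forall u\in C\},$$
$$C^{a\sharp}=\{(\mu,\alpha)\in C^\sharp\times\mathbb R_+:\langle\mu,u\rangle-\alpha\|u\|_Y>0,\ \forall u\in C\setminus\{0\}\},$$
and likewise for $D$. For an orthant with the $l_1$ norm, we have $\langle\mu,u\rangle-\alpha\|u\|_1=\sum_i(\mu_i-\alpha)u_i$ on $C$. In that case,
$$C^{a*}=\{(\mu,\alpha):\mu_i\ge\alpha\ge0,\ \forall i\},\qquad C^{a\sharp}=\{(\mu,\alpha):\mu_i>\alpha\ge0,\ \forall i\}. \tag{2.2}$$

Given a nonempty set $X\subset\mathbb R^n$ and arbitrary maps $f:X\to Y$ and $g:X\to Z$, consider
$$(P)\qquad \min\nolimits_C f(x)\quad\text{s.t.}\quad g(x)\in D,\ x\in X,$$
with feasible set $S=\{x\in X:g(x)\in D\}$.

**Definition 2.1** ([1])**.** A point $\bar x\in S$ is Benson properly efficient if $\operatorname{cl}\operatorname{cone}(f(\bar x)-f(S)-C)\cap C=\{0\}$.

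For $\bar x\in X$, put $A_{\bar x}(x)=(f(\bar x)-f(x),g(x))$. The image, the extended image and its closed conic hull are
$$\mathcal K_{\bar x}=A_{\bar x}(X),\qquad \mathcal E_{\bar x}=\mathcal K_{\bar x}-(C\times D),\qquad \mathcal T=\operatorname{cl}\operatorname{cone}\mathcal E_{\bar x}.$$
We also put $\mathcal H_u=(C\setminus\{0\})\times\{0\}$.

## 3 Proper Efficiency and Regularity in Image Space

Two conditions on $\mathcal T$ appear in [13]. The first is the *image regularity condition*
$$\mathcal T\cap\mathcal H_u=\emptyset. \tag{3.1}$$
The second is stronger, and is the hypothesis of [13, Theorem 4.6]:
$$\mathcal T\cap(C\times D)=\{0\}. \tag{3.2}$$
The next result links them to proper efficiency. Its proof condenses the one in [13], and it is not needed for the existence of saddle-points.

**Theorem 3.1** ([13, Theorems 3.1 and 3.2])**.** *Let $\bar x\in S$ and $\mathcal E_1=\mathcal E_{\bar x}\cap(Y\times D)$. Then $\bar x$ is Benson properly efficient iff $(\operatorname{cl}\operatorname{cone}\mathcal E_1)\cap\mathcal H_u=\emptyset$. In particular, (3.1) implies that $\bar x$ is Benson properly efficient.*

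*Proof.* Put $M=f(\bar x)-f(S)-C$. Then $M\times\{0\}\subset\mathcal E_1\subset M\times Z$. The first inclusion follows by subtracting $g(x)\in D$ from the second component, for $x\in S$. The second holds because $g(x)-d\in D$ and $d\in D$ force $x\in S$. Hence $(u,0)\in\operatorname{cl}\operatorname{cone}\mathcal E_1$ iff $u\in\operatorname{cl}\operatorname{cone}M$, which gives the equivalence. The last assertion follows from $\mathcal E_1\subset\mathcal E_{\bar x}$. □

## 4 Generalized Saddle-Point and Explicit Multipliers

For $\pi=(\mu,\alpha,\lambda,\beta)\in\Pi=C^{a\sharp}\times D^{a*}$ and $p\in Y$, the separation function and the Lagrangian of [13] are
$$w(u,v;\pi)=\langle\mu,u\rangle-\alpha\|u\|_Y+\langle\lambda,v\rangle-\beta\|v\|_Z,$$
$$\begin{aligned}L_p(x,\pi)&=w(p,0;\pi)-w(p-f(x),g(x);\pi)\\&=\langle\mu,f(x)\rangle+\alpha\|p-f(x)\|_Y-\alpha\|p\|_Y-\langle\lambda,g(x)\rangle+\beta\|g(x)\|_Z.\end{aligned}$$

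**Definition 4.1.** A parameter $\bar\pi=(\bar\mu,\bar\alpha,\bar\lambda,\bar\beta)\in\Pi$ gives a saddle-point of $L_p$ at $\bar x\in X$ if
$$L_p(\bar x,\bar\mu,\bar\alpha,\lambda,\beta)\le L_p(\bar x,\bar\pi)\le L_p(x,\bar\pi),\qquad\forall x\in X,\ (\lambda,\beta)\in D^{a*}. \tag{4.1}$$

We first translate (4.1) into the image space. For $p=f(\bar x)$, this is stated without proof in [13, Proposition 4.3].

**Proposition 4.2.** *Let $\bar x\in X$ and $\bar\pi\in\Pi$, and consider the condition*
$$\bar x\in S\quad\text{and}\quad w(z;\bar\pi)\le0,\ \ \forall z\in\mathcal K_{\bar x}. \tag{4.2}$$

(i) *If (4.2) holds, then (4.1) holds for $p=f(\bar x)$.*

(ii) *If (4.1) holds for some $p$, then (4.2) holds.*

*Proof.* (i) Put $\gamma=\langle\bar\mu,p\rangle-\bar\alpha\|p\|_Y$. For $x\in X$ and $(\lambda,\beta)\in D^{a*}$,
$$L_p(\bar x,\bar\mu,\bar\alpha,\lambda,\beta)=\gamma-\langle\lambda,g(\bar x)\rangle+\beta\|g(\bar x)\|_Z\le\gamma\le\gamma-w(A_{\bar x}(x);\bar\pi)=L_p(x,\bar\pi).$$
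The two ends coincide at $(x,\lambda,\beta)=(\bar x,\bar\lambda,\bar\beta)$, so $\gamma=L_p(\bar x,\bar\pi)$.

(ii) By the left inequality of (4.1), $(\bar\lambda,\bar\beta)$ minimizes the linear function $(\lambda,\beta)\mapsto\langle\lambda,g(\bar x)\rangle-\beta\|g(\bar x)\|_Z$ on the cone $D^{a*}$. The minimum is therefore $0$. Taking $\beta=0$ gives $g(\bar x)\in D^{**}=D$. The right inequality and the triangle inequality now give
$$0\le L_p(x,\bar\pi)-L_p(\bar x,\bar\pi)\le-w(A_{\bar x}(x);\bar\pi),\qquad\forall x\in X.\qquad\square$$

The necessary conditions follow as in [13], for arbitrary norms and arbitrary $p$.

**Theorem 4.3** ([13, Theorem 4.4])**.** *If $\bar\pi\in\Pi$ gives a saddle-point of $L_p$ at $\bar x$, then $\bar x\in S$ and (3.1) holds. If also $(\bar\lambda,\bar\beta)\in D^{a\sharp}$, then (3.2) holds.*

*Proof.* By Proposition 4.2(ii), condition (4.2) holds. The function $w=w(\cdot;\bar\pi)$ is superadditive, so $w(z-h)\le w(z)-w(h)\le0$ for $z\in\mathcal K_{\bar x}$ and $h\in C\times D$. By positive homogeneity and continuity, $w\le0$ on $\mathcal T$. On the other hand, $w>0$ on $\mathcal H_u$. If $(\bar\lambda,\bar\beta)\in D^{a\sharp}$, then $w>0$ on all of $(C\times D)\setminus\{0\}$. □

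We now come to the main result. Part (ii) is [13, Theorem 4.6], with the multipliers made explicit. The proof uses only (2.1), (2.2) and Proposition 4.2(i).

**Theorem 4.4.** *Let $C=\mathbb R^\ell_+$ and $D=\mathbb R^m_+$, with $l_1$ norms. Let $\bar x\in S$, $p=f(\bar x)$ and $N=\ell+m$. Define*
$$\delta_i=\operatorname{dist}(e_i,\mathcal T)\quad(1\le i\le N),\qquad \bar\alpha=\bar\beta=\frac N2,\qquad(\bar\mu,\bar\lambda)=\delta+\frac N2\mathbf 1. \tag{4.3}$$

(i) *If (3.1) holds, then $\bar\pi=(\bar\mu,\bar\alpha,\bar\lambda,\bar\alpha)$ belongs to $C^{a\sharp}\times D^{a*}$ and gives a saddle-point of $L_p$ at $\bar x$.*

(ii) *If (3.2) holds, then the same is true, and moreover $(\bar\lambda,\bar\alpha)\in D^{a\sharp}$.*

*Proof.* Since $\mathcal T$ is closed, (3.1) gives $\delta_i>0$ for $i\le\ell$, and (3.2) gives $\delta_i>0$ for all $i$. By (2.2), the multipliers lie in the stated cones.

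Let $z\in\mathcal K_{\bar x}$. For each $i$, the vector $z_i^+e_i-z^-$ is componentwise at most $z$, so it belongs to $\mathcal E_{\bar x}\subset\mathcal T$. As $\mathcal T$ is a cone,
$$\delta_iz_i\le\delta_iz_i^+=\operatorname{dist}(z_i^+e_i,\mathcal T)\le\|z^-\|_1. \tag{4.4}$$
Hence, by (2.1),
$$w(z;\bar\pi)=\langle\delta,z\rangle-\frac N2\big(\|z\|_1-\langle\mathbf 1,z\rangle\big)=\sum_{i=1}^N\big(\delta_iz_i-\|z^-\|_1\big)\le0,$$
and Proposition 4.2(i) gives the saddle-point. □

Theorems 4.3 and 4.4 together yield two characterizations.

**Corollary 4.5.** *Let $C$ and $D$ be nonnegative orthants with $l_1$ norms, $\bar x\in S$ and $p=f(\bar x)$. Some $\bar\pi\in C^{a\sharp}\times D^{a*}$ gives a saddle-point of $L_p$ at $\bar x$ iff (3.1) holds. Some $\bar\pi\in C^{a\sharp}\times D^{a\sharp}$ does so iff (3.2) holds.*

**Remark 4.6.** In [13], condition (3.2) is imposed because image regularity does not suffice in general. Corollary 4.5 shows that it does suffice in the setting of their theorem. This matters because (3.2) forces $g(\bar x)=0$, since $(0,g(\bar x))\in\mathcal T\cap(C\times D)$. Theorem 4.4(i) also covers points with inactive constraints.

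The next two examples show that neither the reference point nor the norm can be arbitrary. In both, $C=\mathbb R^\ell_+$, $D=\mathbb R_+$, $g\equiv0$ and $\bar x=0$. Note that (3.2) depends on neither $p$ nor the norms.

**Example 4.1.** Let $\ell=2$, use $l_1$ norms, and fix any $p\in\mathbb R^2$. Take $X=\{0,1,2\}$ and
$$f(0)=p+(2,2),\qquad f(1)=p+(3,0),\qquad f(2)=p+(0,3).$$
Then $\mathcal K_{\bar x}=\{0,(-1,2,0),(2,-1,0)\}$, and (4.2) holds with $(\bar\mu,\bar\lambda)=\mathbf 1$ and $\bar\alpha=\bar\beta=1/3$. Proposition 4.2(i) and Theorem 4.3, applied to $L_{f(0)}$, give (3.2). However, for every $\pi\in\Pi$,
$$L_p(1,\pi)+L_p(2,\pi)-2L_p(0,\pi)=-(\mu_1+\mu_2+2\alpha)<0.$$
Thus $L_p$ has no saddle-point at $\bar x$.

**Example 4.2.** Let $\ell=3$, $X=\{0,1,2,3\}$, $p=f(0)=0$, and $f(i)=4e_i-3\cdot\mathbf 1$ for $i=1,2,3$. With $l_1$ norms, (4.2) holds for $(\bar\mu,\bar\lambda)=\mathbf 1$ and $\bar\alpha=\bar\beta=5/7$, so (3.2) holds. Now give $Y$ the Euclidean norm. Every $\pi\in\Pi$ still satisfies $\mu_j>\alpha\ge0$, and therefore
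$$\sum_{i=1}^3\big(L_p(i,\pi)-L_p(0,\pi)\big)=3\sqrt{19}\,\alpha-5(\mu_1+\mu_2+\mu_3)<0.$$
Again there is no saddle-point at $\bar x$.

General cones can be treated if the norms are adapted to them. For $\xi\in C^\sharp$ and $\eta\in D^\sharp$, the usual *base norms* are
$$\begin{aligned}\|u\|_Y&=\min\{\langle\xi,c+c'\rangle:u=c-c',\ c,c'\in C\},\\ \|v\|_Z&=\min\{\langle\eta,d+d'\rangle:v=d-d',\ d,d'\in D\}.\end{aligned}\tag{4.5}$$
The minima exist and define norms, since the cones are generating and have compact bases. For orthants and $(\xi,\eta)=\mathbf 1$, these are the $l_1$ norms. The following complement does use compactness: it adapts the maximization in [15, Proposition 2.7].

**Theorem 4.7.** *Let $C$ and $D$ be as in Section 2, with the norms (4.5). Let $\bar x\in S$ and $p=f(\bar x)$. Then both equivalences of Corollary 4.5 hold.*

*Proof.* Necessity is Theorem 4.3. For sufficiency, it is enough to verify (4.2).

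If $u=c-c'$, then $\langle\xi,c+c'\rangle=\langle\xi,u\rangle+2\langle\xi,c'\rangle$. Hence $\|u\|_Y\ge\langle\xi,u\rangle$, with equality exactly on $C$. The same holds for $D$. Let $M$ be a closed cone with $M\cap(C\times D)=\{0\}$, and put
$$\bar\alpha=\max\{\langle\xi,u\rangle+\langle\eta,v\rangle:(u,v)\in M,\ \|u\|_Y+\|v\|_Z\le1\}.$$
Then $0\le\bar\alpha<1$, since a maximizer with value at least $1$ would be a nonzero point of $C\times D$. Thus $(\xi,\bar\alpha)\in C^{a\sharp}$, $(\eta,\bar\alpha)\in D^{a\sharp}$, and by homogeneity
$$w(z;\xi,\bar\alpha,\eta,\bar\alpha)\le0,\qquad\forall z\in M. \tag{4.6}$$

Under (3.2), take $M=\mathcal T$. Then (4.6) gives (4.2).

Under (3.1), take $M=\mathcal T\cap(Y\times(-D))$, which is admissible because $D$ is pointed. Let $(u,v)\in\mathcal K_{\bar x}$, and let $v=d-d'$ attain the minimum in (4.5). Then $(u,-d')\in M$. With $\bar\beta=(1+\bar\alpha)/2$, inequality (4.6) gives
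$$\langle\xi,u\rangle-\bar\alpha\|u\|_Y\le(1+\bar\alpha)\langle\eta,d'\rangle=\bar\beta\big(\|v\|_Z-\langle\eta,v\rangle\big).$$
This is (4.2) for $\bar\pi=(\xi,\bar\alpha,\bar\beta\eta,\bar\beta)\in\Pi$. □

Several ideas above have precedents. Inequality (4.4) bounds a gain in one coordinate by the total loss. It is a trade-off bound in the spirit of Geoffrion [7] and of Benson's comparison of the two definitions [1]; see [16] for descriptions by polyhedral cones. For scalar problems, the equivalence of image regularity and exact penalization is known [2, 14]. In [15], the least exact penalty is expressed through the angle between one direction and the image cone, and the numbers $\delta_i$ play a similar role here. Cones on which a norm agrees with a linear functional are studied in [10]. What we add is the formula (4.3), its direct verification, and the resulting characterizations for vector problems.

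## 5 Conclusions

For orthants with $l_1$ norms and $p=f(\bar x)$, the saddle-point theorem of [13] follows by summing the elementary inequality (4.4). The proof supplies explicit multipliers and shows that, at a feasible point, image regularity is equivalent to the saddle-point criterion. The stronger hypothesis of [13] is needed exactly to place the constraint multiplier in $D^{a\sharp}$. Both equivalences persist for general cones with base norms, but can fail for other norms or reference points.
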